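# NETWORK MODELS AND THE DIMENSIONALITY REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the regression function of a real response on a predictor in $[0,1]^J$. Suppose that $f$ has Hölder smoothness $p$ and is computed by a given acyclic network, whose vertices carry unknown continuous functions of at most $d$ arguments. No smoothness is required of these functions. Stone's dimensionality reduction principle predicts the $d$-dimensional rate of convergence. Two integers $\Delta\le D\le3\Delta$ are defined here in terms of the graph. The design density is assumed to be bounded away from zero and infinity, and the conditional variance to be bounded. For $p\le1$ and every network, the minimax squared $L^2$ risk is shown to be $n^{-2p/(2p+\Delta)+o(1)}$. In this range the principle therefore gives the correct exponent if and only if $\Delta=d$. For general $p$, the optimal rates for $f$ and its derivatives lie between those for dimensions $\Delta$ and $D$, and are determined up to constants when $\Delta=D$.

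*Key words and phrases.* Dimensionality reduction, superposition, metric entropy, rate of convergence.

## 1. Introduction.

Consider the estimation of a regression function $f$ of $J$ variables from a random sample of size $n$. If $f$ has smoothness $p$, the optimal rate for its derivatives of order $m$, in squared $L^2$ norm, is $n^{-2r(J)}$, where
$$r(d)=(p-m)/(2p+d)$$
(Stone, 1982). Stone (1985) called a model $d$-dimensional if it expresses $f$ explicitly through arbitrary functions of at most $d$ variables. He proposed that imposing such a model should improve the rate to $n^{-2r(d)}$. He proved this for additive models and left open whether it is an instance of a general theorem.

In that proposal $p$ is the smoothness of $f$. For an additive model it makes no difference whether smoothness is assumed of $f$ or of its components. For a composition the difference is real, since an intermediate variable can be distorted by any homeomorphism without changing $f$. Later work on compositions has bounded the smoothness of every component. Here we keep the assumption on $f$ and ask only that the components be continuous. Read in this way, the principle cannot always hold, for by the theorem of Kolmogorov (1957) some networks of bivariate functions compute every continuous function. The problem is to find the dimension that a given network actually has.

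We solve this problem, at the level of the exponent, for all networks when $p\le1$; this includes Lipschitz regression functions. The answer is an integer $\Delta$ determined by the paths from the inputs to the output. Among networks of bivariate functions it can be as small as $2$ or as large as $J$. For $p>1$ we determine the dimension of every network within a factor of three, and exactly for a class that includes all hierarchies with scalar or vector intermediate variables. The exact exponent for the remaining networks when $p>1$ is left open.

Section 2 describes the models and earlier work. Section 3 defines the dimensions, and Section 4 states the results. The proofs occupy Sections 5–7.

## 2. Network models.

A *network* is a finite directed acyclic graph with $J\ge2$ vertices without parents, the *inputs* $1,\dots,J$, and exactly one vertex without children, the *output* $o$. Input $j$ has the value $u_j=x_j\in[0,1]$. Any other vertex $v$ has the value
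$$u_v=h_v(u_z: z\text{ a parent of }v),$$
where the *component* $h_v$ is an arbitrary continuous real function. The network model consists of all functions $f=u_o$ so obtained. It is $d$-dimensional in Stone's sense, $d$ being the largest number of parents of a vertex. Some condition such as continuity is needed: there are Borel injections of $\mathbb R^2$ into $\mathbb R$, so with Borel components every network would compute every continuous function.

The simplest networks are the trees, in which every vertex but $o$ has one child; for example,

$$\text{Model 1}\qquad f(x)=h(h_1(x_1,x_2),h_2(x_3,x_4)).$$

A variable is shared in

$$\text{Model 2}\qquad f(x)=h(h_1(x_1,x_2),h_2(x_2,x_3)).$$

This is the case $J=3$ of the locally connected network

$$\text{Model 3}\qquad f=u_{1J},\qquad u_{ij}=h_{ij}(u_{i,j-1},u_{i+1,j})\ \ (i<j),\qquad u_{jj}=x_j,$$

where $J\ge3$. If $u$ and $u'$ are computed by two binary trees, each using all $J$ inputs, then

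$$\text{Model 4}\qquad f(x)=h(u(x),u'(x))$$

is also two-dimensional. Finally, given a simple undirected graph with at least one edge, take an input $x_a$ for each vertex $a$ and an input $x_e$ for each edge $e$, and set

$$\text{Model 5}\qquad f(x)=h\big((u_a)_a\big),\qquad u_a=h_a\big(x_a,(x_e)_{e\ni a}\big).$$

With smoothness bounds on the components, reduced rates are known for interaction models (Stone, 1994), projection pursuit (Chen, 1991), nested additive models with unknown links (Horowitz and Mammen, 2007), and general compositions (Baraud and Birgé, 2014; Schmidt-Hieber, 2020; Kohler and Langer, 2021). Huang et al. (2026) treat acyclic networks under such bounds, and Juditsky et al. (2009) study the supremum norm. The $L^2$ results rest on approximating the components one at a time. That method is unavailable here, since the components range over a set that is not totally bounded.

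Network models have also been studied through the differential equations satisfied by $f$ when the components are sufficiently differentiable. See Buck (1979) for Model 2, Farhoodi et al. (2019) for trees, and Filom et al. (2021) for general networks. Such equations need not improve the rate, for our lower bound uses only infinitely differentiable components.

## 3. Two measures of dimension.

Write $v\prec v'$, and say that $v$ *precedes* $v'$, if there is a path of positive length from $v$ to $v'$. Say that $z$ *screens* $v$ if every path from $v$ to $o$ contains $z$. Every vertex screens itself, and screening is transitive. (It is the dominator relation of the reversed graph; see Lengauer and Tarjan, 1979.) Let $R(z)$ be the set of vertices screened by $z$, and $S(z)$ the set of inputs among them.

Let $P$ be a set of vertices containing all predecessors of its members. A *leader* of $P$ is a member that screens some input and is screened by no other member. The leaders of a vertex $w$ are those of $\{v:v\prec w\}$. A set of vertices is *free* if each member has a path to $o$ containing no other member. Define

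$$D=\text{the largest number of leaders of one vertex},$$
$$\Delta=\text{the largest size of a free set of leaders of one vertex}.$$

The inputs screened by a leader act through a single number, so they are counted once. If all paths from one leader pass through others, then a change in it can be offset by changes in those others, until one of them reaches the end of its range. This is the reason for counting only free sets.

In a tree the leaders of a vertex are its parents, so $\Delta=D=d$. More generally, call a network *modular* if every vertex that screens an input screens all the inputs preceding it. Distinct leaders screen disjoint sets of inputs (Lemma 1). Hence in a modular network no leader of $w$ precedes another, and $\Delta=D$. An example is any hierarchy obtained from a tree by letting each node compute one or several functions of all the values passed to it.

If no input is screened by a vertex other than itself and $o$, then $\Delta=D=J$. This is the case in Model 4.

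In Model 3 the leaders of $o$ are $u_{1,J-1}$, $u_{2J}$ and $x_2,\dots,x_{J-1}$. They do not form a free set, but they do once $u_{2J}$ is omitted. Thus $D=J$ and $\Delta=J-1$.

In Model 5 the leaders of $o$ are the $u_a$ and the $x_e$. A set of them is free unless it contains some $x_e$ together with the $u_a$ for both ends of $e$. It follows that $\Delta$ is the number of edges plus the independence number of the graph. In particular, computing $\Delta$ is NP-hard.

## 4. Rates of convergence of network regression.

Fix a network and constants $0<b\le1\le B$, $\sigma>0$ and $M>0$. Write $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Distances in cubes are measured in the maximum norm. Let $\mathscr H$ consist of the functions on $[0,1]^J$ whose derivatives of order at most $k$ are bounded by $M$, and whose derivatives of order $k$ are Hölder continuous with exponent $\beta$ and constant $M$. Let $\mathscr F$ be the intersection of $\mathscr H$ with the network model. The data are $n$ independent copies of $(X,Y)$.

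CONDITION 1. $X$ has a density on $[0,1]^J$ with values in $[b,B]$.

CONDITION 2. $\operatorname{Var}(Y\mid X)\le\sigma^2$.

CONDITION 3. The regression function $f$ belongs to $\mathscr F$.

Let $\|\cdot\|$ be the Lebesgue $L^2$ norm. For an integer $0\le m\le k$ set
$$\mathscr R_n=\inf_T\,\sup\,E\sum_{|\alpha|=m}\|T_\alpha-\partial^\alpha f\|^2 .$$
The infimum is over all estimates, and the supremum is over all distributions satisfying Conditions 1–3. The positive constants $c$ and $C$ may change from line to line. They depend on the network and the fixed parameters, but not on $n$, $f$ or the components.

THEOREM 1. *Suppose that $0<p\le1$, so that $m=0$. For every network and every $\eta>0$,*
$$c\,n^{-2p/(2p+\Delta)}\le\mathscr R_n\le C_\eta\,n^{-2p/(2p+\Delta)+\eta}.$$

THEOREM 2. *For every network, $\Delta\le D\le3\Delta$. For every $p>0$ and $0\le m\le k$,*
$$c\,n^{-2r(\Delta)}\le\mathscr R_n\le C\,n^{-2r(D)}.$$

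Both theorems remain true if the components are required to be infinitely differentiable.

COROLLARY 1. *If $p\le1$, the dimensionality reduction principle gives the correct exponent for a network model if and only if $\Delta=d$.*

COROLLARY 2. *If $\Delta=D$, and in particular if the network is modular, then $n^{-2r(\Delta)}$ is the optimal rate for all $p>0$ and $0\le m\le k$.*

Thus the principle holds for trees, while Model 4 gives no reduction at all. For $p\le1$ the principle gives the right exponent in Model 2, and Model 3 saves exactly one dimension whatever the value of $J$. For any fixed $p$ and $m$, the exponents in a family of networks stay away from zero if and only if $\Delta$ is bounded on the family.

When $p>1$ and $\Delta<D$ the two bounds do not meet. If some components are prescribed, for instance as sums, the upper bounds still apply but need not be sharp. The estimates are found by searching a finite net, and no claim is made about computing time.

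## 5. Proof of Theorem 2.

List the vertices other than the inputs in an order compatible with $\prec$. A *stage* $P$ consists of the inputs and an initial segment of this list.

LEMMA 1. (i) *If $z$ screens $v$, $v\preceq v'$, and $z$ does not precede $v'$, then $z$ screens $v'$.*

(ii) *If $R(z)$ meets $R(z')$, then one of $z,z'$ screens the other. Hence each input is screened by exactly one leader of a stage.*

(iii) *Every edge leaving $R(z)$ starts at $z$. Hence $f$ depends on $x_{S(z)}$ only through $u_z$.*

(iv) *Let $w$ be the vertex following the stage $P$ in the list, and let $\Sigma$ be the set of leaders of $P$ screened by $w$. Every leader of $P$ that precedes $w$ is a leader of $w$. Every leader of $P$ preceded by a member of $\Sigma$ belongs to $\Sigma$. If $\Sigma$ is empty, then $P\cup\{w\}$ has the same leaders as $P$. Otherwise $\Sigma$ is replaced by $w$, and $S(w)=\bigcup_{z\in\Sigma}S(z)$.*

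PROOF. For (i), join a path from $v$ to $v'$ to any path from $v'$ to $o$. The vertex $z$ must lie on the second path. Two vertices screening the same vertex lie on a common path, and by (i) the later one screens the earlier. This gives (ii). If $v\in R(z)$ and $v\ne z$, every path from a child of $v$ to $o$ contains $z$, which gives (iii).

For (iv), all predecessors of $w$ lie in $P$, and $w$ precedes no member of $P$. The first fact gives the first assertion. By the second fact and (i), $w$ screens every member of $P$ that is preceded by a vertex of $R(w)$. The other assertions follow.

Let $L$ be a set of leaders of a vertex $w$. Add to the network a childless vertex $w'$ having the same parents as $w$. Call $o$, $w'$ and the members of $L$ *terminals*. A *route* is a path of positive length that ends at a terminal and has no terminal in its interior.

LEMMA 2. *From each $z\in L$ there are two routes that have only $z$ in common.*

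PROOF. If not, Menger's theorem gives a vertex $v\ne z$ lying on every path from $z$ to another terminal. Then $v$ lies on every path from $z$ to $o$, so $v\ne w'$ and $v$ screens $z$. It also lies on a path from $z$ to $w'$, so $v\prec w$. This is impossible, since $z$ is a leader of $w$.

LEMMA 3. $D\le3\Delta$.

PROOF. Let $L$ consist of all the leaders of a vertex $w$ having $D$ leaders. If $z\in L$ has a route to $w'$, then it has a route to $o$ through $w$. So if $z$ has no route to $o$, its two routes from Lemma 2 end at distinct members of $L$. Join these two members by an edge.

The resulting graph on $L$ has at most $D$ edges. By Turán's theorem it has an independent set $L_0$ of size at least $D/3$. Every member of $L$ has a route to $o$ or to a member of $L\setminus L_0$. Concatenating such routes shows that $L_0$ is free.

From now on $N$ is a large integer, $\varepsilon=N^{-p}$ and $\Gamma=\{0,1/N,\dots,1\}$. The next proof labels small cubes by distinct numbers, as in Kolmogorov (1957). It transmits two signals at once by using generic edge weights, as in linear network coding (Koetter and Médard, 2003). One signal brings the label to $w$. The other switches off the output wherever the label is changing.

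LEMMA 4. *There are distinct inputs $j_1,\dots,j_\Delta$ and a nonzero $C^\infty$ function $\psi$ supported in $[-1/4,1/4]^\Delta$ with the following property. For all $N$ and all choices of $\theta_\lambda\in\{0,1\}$, the function*
$$f_\theta(x)=\varepsilon\sum_{\lambda\in\{0,\dots,N\}^\Delta}\theta_\lambda\,\psi(Nx_{j_1}-\lambda_1,\dots,Nx_{j_\Delta}-\lambda_\Delta)$$
*belongs to $\mathscr F$ and has a representation with $C^\infty$ components.*

PROOF. Let $L=\{z_1,\dots,z_\Delta\}$ be a free set of leaders of $w$, numbered compatibly with $\prec$. Choose $j_i\in S(z_i)$ and set $y_i=Nx_{j_i}$. If $j_i\ne z_i$, every route from $j_i$ ends at $z_i$. Indeed, any other route would yield a path from $j_i$ to $o$ avoiding $z_i$, because $L$ is free and $z_i\prec w$.

Put weights on the edges. For an edge $e$ and a terminal $v$, let $T(e,v)$ be the sum of the products of the weights along the routes that begin with $e$ and end at $v$. Consider the matrix $(T(e,v))$ with $e$ restricted to the edges leaving $z_i$. By Lemma 2, one of its $2\times2$ minors is a nonzero polynomial in the weights, as is seen by giving weight one to the two routes and zero to all other edges.

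Choose positive rational weights for which these $\Delta$ matrices all have rank at least two. Their columns $v=o$ are nonzero, since $L$ is free. So there are rational numbers $a_e,b_e$, indexed by the edges leaving $z_i$, such that
$$\sum_ea_eT(e,o)=1,\qquad\sum_eb_eT(e,o)=0,\qquad\sum_eb_eT(e,v)\ne0\ \text{ for some }v .$$

Set $\chi(v)=\sin^2\pi v$. Let $\langle v\rangle$ be a smooth function that equals the nearest integer whenever $v$ is within $1/4$ of an integer. Let $\delta\in(0,1]$ and the integers $K_i$ be as chosen below. Each vertex other than an input forms the weighted sum of the messages on its incoming edges. The messages are as follows.

- The vertex $z_i$ sends $a_e\delta\chi(v_i)+b_eK_i\langle v_i\rangle$ along $e$. Here $v_i$ is its sum, or $v_i=y_i$ if $z_i$ is an input.
- An input $j_i\ne z_i$ sends the multiple of $y_i$ that arrives at $z_i$ with coefficient one.
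- The other inputs send zero, and the remaining vertices send their sums.

Each message is a smooth function of the sender's value, so it can be made part of the receiver's component. Denote the sums at $w'$ and $o$ by $A$ and $W$. Then
$$v_i=y_i+\sum_{l<i}\big(a_{li}\delta\chi(v_l)+b_{li}K_l\langle v_l\rangle\big),$$
$$A=\sum_l\big(a_{l0}\delta\chi(v_l)+b_{l0}K_l\langle v_l\rangle\big),\qquad W=\delta\sum_l\chi(v_l).$$
The coefficients are rational and do not depend on $N$. For each $l$, some $b_{li}$ with $i=0$ or $i>l$ is nonzero. Fix $\delta$ so that $\delta\sum_l|a_{li}|\le1/8$ for all $i\ge0$.

For $\lambda\in\mathbb Z^\Delta$ define $\nu_i=\lambda_i+\sum_{l<i}b_{li}K_l\nu_l$ and $A_\lambda=\sum_lb_{l0}K_l\nu_l$. Then
$$A_\lambda=\sum_lC_l\lambda_l,\qquad C_l=K_l\Big(b_{l0}+\sum_{i>l}b_{li}C_i\Big).$$
By downward induction on $l$, the polynomials $1,C_\Delta,\dots,C_l$ in the $K_i$ are linearly independent: the factor in parentheses is nonzero, and only $C_l$ involves $K_l$. We can therefore choose the $K_i$, as multiples of a common denominator of the $b_{li}$, so that the integers $A_\lambda$ are distinct for $\lambda\in\{0,\dots,N\}^\Delta$.

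Let $\Theta:\mathbb R\to[0,1]$ be smooth and equal to $\theta_\lambda$ within $1/4$ of $A_\lambda$. The vertex $w$ can compute $A$, so $w'$ may now be deleted. Add to the sum at $w$ the multiple of $1-\Theta(A)$ that arrives at $o$ with coefficient one. This does not affect $A$ or the $v_i$. Let $\rho$ be smooth, with $\rho(0)\ne0$ and $\rho=0$ on $[\delta/10,\infty)$. Applying $\varepsilon\rho$ at the output gives
$$f=\varepsilon\rho\big(W+1-\Theta(A)\big).$$

Define $v_i^0=y_i+\delta\sum_{l<i}a_{li}\chi(v_l^0)$ and $\Psi(y)=\rho(\delta\sum_i\chi(v_i^0))$. The function $\Psi$ is smooth, has period one in each variable, does not depend on $N$, and is nonzero at the origin.

Suppose that $\chi(v_i^0)<1/10$ for all $i$. Then $v_i^0$ is within $1/8$, and $y_i$ within $1/4$, of an integer $\lambda_i$. By induction, $v_i=v_i^0+\nu_i-\lambda_i$ and $\langle v_i\rangle=\nu_i$. Hence $|A-A_\lambda|\le1/8$ and $f=\varepsilon\theta_\lambda\Psi(y)$.

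Otherwise let $i$ be the first index with $\chi(v_i^0)\ge1/10$. The same induction gives $\chi(v_i)=\chi(v_i^0)$, so $f=0=\Psi(y)$.

Thus $f=f_\theta$, with $\psi$ the restriction of $\Psi$ to $[-1/2,1/2]^\Delta$. The summands have disjoint supports, so $f_\theta\in\mathscr H$ once $\rho$ is multiplied by a small constant.

We say that a function can be *specified to within $\delta$ by $H$ bits* if it is uniformly within $\delta$ of a member of a list of length at most $2^H$. The list may depend on what has already been specified, but not otherwise on $f$. The next proof uses a median-of-means tournament (compare Birgé, 2006, and Lugosi and Mendelson, 2020).

LEMMA 5. *Let $d'>0$. If for all large $N$ the members of $\mathscr F$ can be specified to within $C\varepsilon$ by $CN^{d'}$ bits, then $\mathscr R_n\le Cn^{-2r(d')}$.*

PROOF. Take $N$ of order $n^{1/(2p+d')}$, and choose in $\mathscr F$ a uniform $C\varepsilon$-net of size $e^H$, where $H\le CN^{d'}$. Form $K=\lceil8(H+\log n)\rceil$ disjoint blocks of $\lfloor n/K\rfloor$ observations. Note that $K/n\le C\varepsilon^2$. Say that $\phi$ *beats* $\phi'$ if it has a strictly smaller residual sum of squares on more than half of the blocks. Let $\hat f$ minimize, over $\phi$ in the net, the largest $L^2$ distance from $\phi$ to a member of the net that $\phi$ does not beat.

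Let $\phi_0$ in the net be within $C\varepsilon$ of $f$. Suppose that $\|\phi-\phi_0\|\ge C_1\varepsilon$, with $C_1$ large. Then $(Y-\phi(X))^2-(Y-\phi_0(X))^2$ has mean at least $c\|\phi-\phi_0\|^2$ and variance at most $C\|\phi-\phi_0\|^2$. By Chebyshev's inequality, $\phi_0$ wins a given block with probability at least $3/4$. By Hoeffding's inequality it beats all such $\phi$, except with probability at most $e^{H-K/8}\le1/n$.

On this event the criterion is at most $C_1\varepsilon$ at $\phi_0$, and hence at $\hat f$. These two functions cannot beat each other, so $\|\hat f-\phi_0\|\le C_1\varepsilon$. Consequently $E\|\hat f-f\|^2\le C\varepsilon^2$.

Finally, approximate $\hat f-f$ by its Taylor polynomials on cubes of side $1/N$, and use the equivalence of norms on polynomials, as in Lemma 8 of Stone (1985). This gives
$$\|\partial^\alpha(\hat f-f)\|^2\le CN^{2m}\big(\|\hat f-f\|^2+\varepsilon^2\big),\qquad|\alpha|=m,$$
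and the lemma follows.

The next lemma is proved in Section 7.

LEMMA 6. *Let $a_0,\dots,a_Q$ be continuous real functions on $[0,1]$, where $Q\ge N$, with ranges contained in that of $a_0$. Let $G$ map this range into the ball of radius $C$ about the origin of a normed space. Suppose that, on every interval of length at most $(k+1)/N$, each $G\circ a_l$ is within $C\varepsilon$ of a polynomial of degree at most $k$. If $G\circ a_0$ has been specified on $\Gamma$ to within $C\varepsilon$, then all the $G\circ a_l$ can be specified on $\Gamma$ to within $C'\varepsilon$ by $C'QN$ bits. Here $C'$ depends only on $C$ and $p$.*

LEMMA 7. *The members of $\mathscr F$ can be specified to within $C\varepsilon$ by $CN^D$ bits.*

PROOF. Fix $f$ and its components. For each stage $P$ we define a point $X_P(t)\in[0,1]^J$, where $t$ has a coordinate $t_z\in[0,1]$ for each leader $z$ of $P$. The coordinates of $X_P(t)$ in $S(z)$ are given by $\gamma_z(t_z)$. Here $\gamma_z$ is an affine map, which may depend on the coordinates of the inputs that precede $z$ and lie outside $S(z)$. By Lemma 1(i) these inputs belong to leaders preceding $z$, so the definition is recursive. Set $F_P=f\circ X_P$.

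For an input take $\gamma_j(s)=s$. Now let $w$ and $\Sigma$ be as in Lemma 1(iv), and let $P'=P\cup\{w\}$. If $\Sigma$ is empty, nothing changes. If $\Sigma=\{z\}$, take $\gamma_w=\gamma_z$, so that again $F_{P'}=F_P$. If $|\Sigma|\ge2$, let $\gamma_w$ run from a minimizer to a maximizer of $u_w$ over $x_{S(w)}$. With the other inputs fixed, $u_w$ then takes all its values along $\gamma_w$.

In the last case write the argument of $F_P$ as $(t_\Sigma,\tau,\omega)$. Here $\tau$ corresponds to the other leaders preceding $w$, and $\omega$ to the rest. There are at most $D$ coordinates in $(t_\Sigma,\tau)$. By Lemma 1(iv), the coordinates of $X_P$ outside $S(w)$ do not depend on $t_\Sigma$ and agree with those of $X_{P'}$. The value of $w$ does not depend on $\omega$. So for fixed $\tau$, Lemma 1(iii) gives
$$F_{P'}(s,\tau,\cdot)=G(a_0(s)),\qquad F_P(t_\Sigma,\tau,\cdot)=G(a(t_\Sigma)).$$
Here $a_0$ and $a$ are the values of $w$, and the range of $a_0$ contains that of $a$. The map $G$ takes values in the bounded functions of the grid point $\omega$.

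Choose $z\in\Sigma$ preceding no other member of $\Sigma$, and hence no other leader. Varying $t_z$ alone moves $X_P$ affinely, and varying $s$ alone moves $X_{P'}$ affinely. Let $a_1,\dots,a_Q$ be the restrictions of $a$ to the $Q=(N+1)^{|\Sigma|-1}$ grid lines in the direction $t_z$. Since $f\in\mathscr H$, Lemma 6 applies. Summing over the grid values of $\tau$, we find that a specification of $F_{P'}$ on its grid yields one of $F_P$ at a cost of $CN^D$ bits.

At the last stage $F_P$ has one argument, and $CN\log N$ bits suffice. This is at most $CN^D$, because $|\Sigma|\ge2$ at some step. Working backward, we specify $f$ on $\Gamma^J$ to within $C\varepsilon$. Local polynomial interpolation extends the specification to the cube.

PROOF OF THEOREM 2. Lemma 3 compares $D$ with $\Delta$, and Lemmas 5 and 7 give the upper bound.

For the lower bound, take $X$ uniform and normal errors of variance $\sigma^2$. Use the functions $f_\theta$ of Lemma 4, with $\theta_\lambda=0$ unless $\lambda\in\{1,\dots,N-1\}^\Delta$. Changing one $\theta_\lambda$ gives a Kullback–Leibler divergence of at most $CnN^{-2p-\Delta}$. It changes the vector of derivatives of order $m$ by at least $cN^{2(m-p)-\Delta}$ in squared norm, and these changes have disjoint supports. Let $N$ be a large constant times $n^{1/(2p+\Delta)}$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $\mathscr R_n\ge cN^{2(m-p)}$, as required.

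## 6. Proof of Theorem 1.

In this section $p\le1$, and "Hölder" refers to the exponent $p$. We use two operations. The first replaces several variables by one on which the value of a vertex depends monotonically. The second removes a variable from a set that is not free.

LEMMA 8. *Let $F(x,\omega)=\Phi(H(x,\omega),\omega)$ on a product of two unit cubes, where $H$ is real and continuous and $F$ is Hölder with constant $M$. For $s\in[0,1]$ set*
$$H^*(s,\omega)=\begin{cases}\max_\xi H(|2s-1|\xi,\omega),&s\ge1/2,\\ \min_\xi H(|2s-1|\xi,\omega),&s\le1/2,\end{cases}$$
*where $\xi$ ranges over the first cube. Then $H^*$ is continuous and nondecreasing in $s$, and $H^*(\cdot,\omega)$ has the same range as $H(\cdot,\omega)$. Moreover, $F^*(s,\omega)=\Phi(H^*(s,\omega),\omega)$ is Hölder with constant $8M$.*

PROOF. Only the last assertion needs proof. Let $s,s'\ge1/2$, and let $\xi,\xi'$ be maximizers at $(s,\omega)$ and $(s',\omega')$. Along the segment joining these two points,
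$$H((2s''-1)\xi,\omega'')-H((2s''-1)\xi',\omega'')$$
starts nonnegative and ends nonpositive. It therefore vanishes at some $(s'',\omega'')$, where the two corresponding values of $F$ agree. Follow $\xi$ up to that point and $\xi'$ after it. This gives the Hölder inequality with constant $4M$. The case $s,s'\le1/2$ is the same, and in the remaining case we split the segment at $s''=1/2$.

For a stage $P$, let $G_P$ be the graph obtained by contracting $R(z)$ to $z$ for each leader $z$ of $P$. By Lemma 1(ii) and (iii), precedence and freeness among the remaining vertices are unchanged.

Let $L$ be a set of leaders of $P$. Give each vertex of $G_P$ a continuous component. For $z\in L$ the component has an extra argument $t_z\in[0,1]$, in which it is nondecreasing. A component with no arguments is a constant. Let $\mathscr C(P,L,M)$ be the class of resulting outputs $F(t)$, $t\in[0,1]^L$, that are bounded by $M$ and Hölder with constant $M$. Fixing $t_z$ turns such an $F$ into a member of $\mathscr C(P,L\setminus\{z\},M)$.

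Call $U\subset L$ *closed* if it contains every member of $L$ that precedes one of its members. For closed $U$,
$$u_z=g_z\big(t_z;(u_y)_{y\in U,\,y\prec z}\big),\qquad z\in U,\tag{1}$$
where $g_z$ is continuous and nondecreasing in $t_z$.

Suppose also that $U$ is not free. Choose $j\in U$ such that every path from $j$ to $o$ contains another member of $U$. Then $F$ depends on $t_U$ only through
$$V(t_U)=(u_z)_{z\in U\setminus\{j\}}.$$
Call a member of $U$ *last* if it precedes no other member; $j$ is not last. Fix a possibly empty set $U_0$ of last members. A *box* is a product of closed subintervals of $[0,1]$, indexed by $U$, that are single points outside $U_0$.

LEMMA 9. *Every box has the same image under $V$ as some box that meets the boundary of $[0,1]^U$.*

PROOF. By (1), the image is a product of closed intervals $I_z$, $z\ne j$, which are single points outside $U_0$. Freeze these single values. For $s\in[0,1]$, compute $u_j$ from (1) with $t_j=s$. Let $I_z(s)$ be the range of $g_z$ in its first argument, given this $u_j$ and the frozen values. Its endpoints are continuous in $s$.

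The set of $s$ such that $I_z\subset I_z(s)$ for all $z\ne j$ is closed, and it contains the original $t_j$. Let $s_0$ be its least element. Either $s_0=0$, or some $I_z$ contains an endpoint of $I_z(s_0)$.

Form a new box with $t_j=s_0$. For $z\in U_0$ take the preimage of $I_z$ under $g_z$, which is an interval. For the other $z\ne j$ take one point of the preimage, choosing $0$ or $1$ if possible. By (1) this box has the required image, and by the choice of $s_0$ it meets the boundary.

With $U_0$ empty, Lemma 9 matches each point to a boundary point with the same value of $F$. A table of these matches has about $N^{|U|}$ entries, so by itself it saves nothing. The next lemma compresses the table when whole rectangles can be matched.

Let $F$ map $[0,1]^q$, $q\ge3$, into a normed space. A *rectangle* is a set $\{t\}\times Y\times Z$, where $t\in[0,1]^{q-2}$ and $Y,Z$ are closed subintervals of $[0,1]$, possibly single points. A rectangle $\{t'\}\times Y'\times Z'$ is a *copy* of it if there are nondecreasing maps $\phi:Y\to Y'$, $\psi:Z\to Z'$, $\phi':Y'\to Y$ and $\psi':Z'\to Z$ such that
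$$F(t,y,z)=F(t',\phi(y),\psi(z)),\qquad F(t',y',z')=F(t,\phi'(y'),\psi'(z')).\tag{2}$$

LEMMA 10. *Given $q\ge3$, $\eta>0$ and $N$, there is a family of at most $\exp(CN^{q-1+\eta})$ maps from $[0,1]^q$ to its boundary with the following property. If $F$ is Hölder with constant $M$ and every rectangle has a copy meeting the boundary, then $F\circ\pi$ is uniformly within $CM\varepsilon$ of $F$ for some $\pi$ in the family. Here $C$ depends only on $q$ and $\eta$.*

The proof is in Section 7.

LEMMA 11. *Let $L$ be a set of leaders of a stage $P$, and suppose that*
$$\text{each member of }L\text{ is preceded by at most }\Delta-1\text{ members of }L.\tag{3}$$
*Then, for all $M$ and $\eta>0$, the members of $\mathscr C(P,L,M)$ can be specified to within $C\varepsilon$ by $CN^{\Delta+\eta}$ bits.*

PROOF. We use backward induction on $P$ and, for fixed $P$, induction on $|L|$. At the last stage $|L|\le1$, and $CN\log N$ bits suffice. At any other stage, let $w$ be the next vertex, let $P'=P\cup\{w\}$, and let $L_w=\{z\in L:z\prec w\}$. By Lemma 1(iv), $L_w$ is a set of leaders of $w$.

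*Suppose first that $L_w$ is free.* Then $|L_w|\le\Delta$. Let $\Sigma=L\cap R(w)$. If $\Sigma$ is empty, then $\mathscr C(P,L,M)\subset\mathscr C(P',L,M)$, and the induction hypothesis applies.

If $\Sigma$ is not empty, the value of $w$ is a continuous function $H$ of $t_\Sigma$ and of the values of its parents in $G_{P'}$. By Lemma 1(iii), those values do not depend on $t_\Sigma$, and $F$ depends on $t_\Sigma$ only through $H$. Replace $H$ by the function $H^*$ of Lemma 8, the extrema being taken in the argument $t_\Sigma$. This gives
$$F^*\in\mathscr C(P',L',8M),\qquad L'=(L\setminus\Sigma)\cup\{w\}.$$
The set $L'$ satisfies (3), since $w$ precedes none of its members and is preceded by $|L_w|-|\Sigma|\le\Delta-1$ of them.

Because the ranges agree, $F(t)=F^*(s,t_{L\setminus\Sigma})$ for some $s$ depending only on $t_{L_w}$. Specify $F^*$ by induction. Then record $s$, rounded to $\Gamma$, at each point of $\Gamma^{L_w}$. This takes $CN^\Delta\log N$ further bits and specifies $F$ to within $C\varepsilon$.

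*Suppose next that $L_w$ is not free.* The set $L_w$ is closed. Choose a minimal closed subset $U$ of it that is not free. Deleting a last member of $U$ leaves a closed set, which must be free. Hence $|U|\le\Delta+1$. Regard $F$ as a Hölder map from $[0,1]^U$ into the bounded functions of $t_{L\setminus U}$.

If $|U|\le\Delta$, use Lemma 9 with $U_0$ empty. For each grid point record a matching boundary point, rounded to the grid. This takes $CN^\Delta\log N$ bits.

If $|U|=\Delta+1$, then $U$ has at least two last members, since a unique last member would violate (3). Let $U_0$ consist of two of them. As $j\notin U_0$, we have $|U|\ge3$, and the boxes are rectangles. The two boxes in Lemma 9 are copies of each other: for $z\in U_0$, send each point of a side to the least point of the corresponding side that gives the same value of $u_z$. So Lemma 10 applies with $q=\Delta+1$.

In either case $CN^{\Delta+\eta}$ bits determine a map $\pi$ into the boundary of $[0,1]^U$ such that $F\circ\pi$ is within $C\varepsilon$ of $F$. It remains to specify $F$ on the $2|U|$ faces. These restrictions lie in the classes $\mathscr C(P,L\setminus\{z\},M)$, $z\in U$. Subsets of $L$ satisfy (3), so the induction hypothesis applies to them.

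PROOF OF THEOREM 1. The lower bound is contained in Theorem 2. Let both $P$ and $L$ be the set of inputs. Then (3) holds and $\mathscr F\subset\mathscr C(P,L,M)$. Lemmas 5 and 11 give $\mathscr R_n\le Cn^{-2p/(2p+\Delta+\eta)}$ for every $\eta>0$, which is the desired upper bound.

## 7. Proofs of Lemmas 6 and 10.

PROOF OF LEMMA 6. Any value of $G$ has the form $G(a_0(s))$. By local interpolation it is within $C\varepsilon$ of a combination, with bounded coefficients, of $k+1$ values already specified. So it can be specified to within $C\varepsilon$ by $C\log N$ bits.

Consider the family of intervals $a_l([i/N,(i+1)/N])$, $0\le l\le Q$, $0\le i<N$. On each of them, $G$ is within $C\varepsilon$ of a combination with bounded coefficients of $k+1$ fixed values of $G$. Choose a subfamily $I_1,\dots,I_\nu$ of least cardinality covering the range of $a_0$, numbered from left to right. Then $\nu\le N$. With $CN\log N$ bits we can therefore specify subspaces $E_1,\dots,E_\nu$, of dimension at most $k+1$, such that $G$ is within $C\varepsilon$ of $E_i$ on $I_i$.

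By minimality, $I_i$ and $I_{i+2}$ are disjoint. No interval of the family meets both $I_i$ and $I_{i'}$ with $i'\ge i+5$, for it could then replace both $I_{i+2}$ and $I_{i+3}$. Fix $l$, and for each $s\in\Gamma$ choose $i(s)$ with $a_l(s)\in I_{i(s)}$. Consecutive indices differ by at most four, so $CN$ bits determine them all.

Fix a maximal $\varepsilon$-separated subset of each $E_i$. Approximate $G(a_l(s))$ to within $C\varepsilon$ by a point of the subset for $E_{i(s)}$. We now code these points in succession, as in Kolmogorov and Tikhomirov (1959). The first $k+1$ cost $C\log N$ bits. The differences of order $k+1$ of the sequence have norm at most $C\varepsilon$. So each later point lies in a ball of radius $C\varepsilon$ determined by its $k+1$ predecessors, and such a ball contains a bounded number of candidates. Thus each $l$ costs $CN$ bits. The total is $C(N\log N+QN)\le C'QN$.

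PROOF OF LEMMA 10. We may take $M=1$. Fix an integer $\kappa\ge2$ with $(3\kappa+2)/\kappa^2<\eta$. After increasing $N$ by a bounded factor, we may assume that $N=K^{\kappa^2}$ for an integer $K\ge2$.

Say that a rectangle $\{t\}\times Y\times Z$ has *level* $i$ if $Y$ and $Z$ can each be divided into at most $K^i$ consecutive closed intervals with the following property: within the rectangle, $F$ changes by at most $\varepsilon$ when one coordinate moves inside one of these intervals. Subrectangles inherit the level. So do copies, as is seen by taking the closures of the preimages of the intervals under the monotone maps $\phi'$ and $\psi'$ in (2).

Given such a division, the *nodes* of the rectangle are the points whose last two coordinates are left endpoints of the intervals. Moving a point to its node acts separately on the two coordinates and changes $F$ by at most $2\varepsilon$.

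We construct families $\mathscr A_i$ of rectangles of level $i$, each with a fixed division. The family $\mathscr A_{\kappa^2}$ consists of the rectangles $\{t\}\times[0,1]^2$ with $t\in(\Gamma\setminus\{1\})^{q-2}$, divided at the points of $\Gamma$. For $i=\kappa^2,\kappa^2-1,\dots,\kappa+1$ in turn, set $\ell=K^{i-1-\kappa}/N$ and carry out the following steps.

(a) Cut each member of $\mathscr A_i$ into at most $K^2$ rectangles of level $i-1$. Replace each of these by a copy $\{t'\}\times Y'\times Z'$ that meets the boundary. If $t'$ is on the boundary of $[0,1]^{q-2}$, the whole copy lies in the boundary and needs no further treatment. Otherwise $Y'$ or $Z'$ contains $0$ or $1$. Choose one such side and endpoint, and call this choice the *type* of the copy. There are four types. We describe the case in which the side is $Y'$, the other being symmetric.

(b) Call an interval *standard* if its endpoints are multiples of $\ell$ and its length is $2^a\ell$ for an integer $a\ge0$. There are at most $C\ell^{-1}\log N$ standard intervals in $[0,1]$. Write $Z'$ as a union, possibly overlapping, of at most two standard intervals and at most two intervals of length at most $\ell$. This covers the copy by at most four pieces $\{t'\}\times Y'\times Z''$, called standard and short respectively.

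(c) In a short piece, $Z''$ divides into at most $K^{i-1-\kappa}$ intervals of length at most $1/N$. By cutting $Y'$, we can therefore write the piece as a union of at most $K^\kappa$ rectangles of level $i-1-\kappa$. Put these in $\mathscr A_{i-1-\kappa}$.

(d) Partition $[0,1]^{q-2}$ into cubes of side $1/N$. Group the standard pieces arising from all of $\mathscr A_i$ by their type, by $Z''$, and by the cube containing $t'$. Within a group the intervals $Y'$ contain the same endpoint of $[0,1]$, so they are nested. Put in $\mathscr A_{i-1}$ just one piece from the group, one with the longest $Y'$. Every piece in the group is mapped into this one by changing $t'$ alone, which changes $F$ by at most $\varepsilon$.

To count the rectangles, set $Q_i=K^i|\mathscr A_i|/N^{q-1}$. Then $Q_{\kappa^2}=1$; set $Q_i=0$ for $i>\kappa^2$. Step (d) puts at most $CN^{q-2}\ell^{-1}\log N$ rectangles in $\mathscr A_{i-1}$. Step (c) puts at most $2K^{\kappa+2}|\mathscr A_i|$ rectangles in $\mathscr A_{i-1-\kappa}$. Hence
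$$Q_i\le CK^\kappa\log N+2K\,Q_{i+\kappa+1}.$$
This recursion ends after at most $\kappa$ iterations, so
$$Q_i\le CK^{2\kappa}\log N\qquad\text{for all }i.\tag{4}$$

We now assign a successor to each node. Consider first a member of $\mathscr A_i$ with $i>\kappa$. By (2) and steps (a)–(d), its nodes are covered by at most $CK^{\kappa+2}$ product sets. Each of these sets is mapped, separately in its two coordinates, either into the nodes of one rectangle in a family of lower level, or into the grid points of one rectangle lying in the boundary. The maps change $F$ by at most $3\varepsilon$. Each map is described by its target and two lists of at most $K^i$ indices, hence by $CK^i\log N$ bits. For a node in several of the sets, use the first.

Consider next a member of $\mathscr A_i$ with $i\le\kappa$. It has at most $K^\kappa K^i$ nodes. A node is itself a rectangle, so by hypothesis some boundary point has the same value of $F$. Round that point to the grid and record it as the successor, using $C\log N$ bits.

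By (4), the whole description has at most
$$CK^{3\kappa+2}N^{q-1}\log^2N\le CN^{q-1+\eta}$$
bits. Given a point of the cube, move it to a nearest node of $\mathscr A_{\kappa^2}$ and follow successors. The level falls at each step, so a boundary grid point is reached in at most $\kappa^2+1$ steps. Along the way $F$ changes by at most $C\varepsilon$. The resulting map $\pi$ is determined by the description alone, and the lemma follows.
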